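# SHARP TWO-POINT BOUNDS FOR CONVEX RECOURSE FUNCTIONS WITH KNOWN MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

*Keywords:* stochastic programming, moment problem, two-point support, duality, Jung's theorem.

*Abbreviated title:* Sharp two-point bounds.

*Mathematics Subject Classification:* 90C15, 60E15.

*Abstract:* Birge and Dulá showed that two-point distributions give the best mean–variance upper bound for a convex function of one variable whose derivative is first convex and then concave. We remove the assumption on the derivative and find the exact cost of doing so. For a continuous convex function on a closed interval, the excess of the best bound over the Jensen bound is at most $2-\rho$ times the two-point excess. Here $\rho\in[0,1]$ is a curvature parameter: $\rho=0$ is always allowed, and $\rho=1$ gives the Birge–Dulá theorem. For every finite convex function on $\mathbb R^N$, with no range constraint, two-point distributions give a valid upper bound once the total variance is multiplied by $2(N+1)/(N+2)$. We also find the corresponding factors for $k$ points and, on the whole line, for each $\rho$. All of these constants are best possible.

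**1. Introduction.** Stochastic programs with recourse require the expectation of a convex function $f$ of a random vector $\xi$, often when only a mean, a variance and a range $X$ are known. After translating the mean to the origin, the best upper bound under this information is

$$U(v)=\sup\{Ef(\xi):\ \xi\in X,\ E\xi=0,\ E|\xi|^2=v\},\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. Let $U_k(v)$ be the same supremum over distributions with at most $k$ points of support. In one dimension, $U_2(v)$ is the supremum of an explicit function of one variable.

The main theorem of Birge and Dulá [2, Theorem 5.1] gives $U=U_2$ when $X=[a,b]$ and $f'$ is convex on $(a,c)$ and concave on $(c,b)$ for some $c$. This hypothesis excludes every function with two kinks, and hence most linear recourse functions. It also confines the result to one dimension, so a function of several variables must first be replaced by a separable majorant.

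This paper obtains upper bounds from $U_2$ without these restrictions. In one dimension, we use classes $\mathcal K_\rho$, $0\le\rho\le1$, of continuous convex functions. For a twice continuously differentiable function, membership means that

$$f''(y)\ge\rho\min\{f''(x),f''(z)\}\quad\text{whenever }x<y<z.\tag{1.2}$$

The class $\mathcal K_0$ contains all continuous convex functions, and $\mathcal K_1$ contains those of Birge and Dulá. There are three results.

1. If $X$ is a closed interval and $f\in\mathcal K_\rho$, then (Theorem 5.1)
$$U(v)-f(0)\le(2-\rho)\,[U_2(v)-f(0)].$$
2. If $X=\mathbb R$ and $f\in\mathcal K_\rho$, then (Theorem 5.2)
$$U(v)\le U_2(c_\rho v),\qquad c_\rho=\frac{(1+\sqrt{1-\rho})^2}{1+2\sqrt{1-\rho}}\in[1,4/3].$$
3. If $X=\mathbb R^N$, $f$ is finite and convex, and $2\le k\le N+2$, then (Theorem 4.1)
$$U(v)\le U_k(C_{N,k}v),\qquad C_{N,k}=\frac{k(N+1)}{(k-1)(N+2)}<2.$$

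None of these constants can be lowered, for any value of the parameters.

Section 2 reviews earlier work, and Section 3 collects facts about (1.1). Section 4 treats functions of several variables. Section 5 gives the one-dimensional results and an example.

**2. Background and earlier bounds.** Jensen's inequality gives the lower bound $f(0)$. Scarf [14] solved (1.1) for a function of one variable with two linear pieces and found a two-point solution. Birge and Dulá [2] extended this conclusion to the class described above. They also exhibited a convex function that needs three points. Outside their class, their two-point bound requires a third derivative of $f$ and a third moment of $\xi$.

Later work has found other cases where two points are exact. Popescu [12] studied the two-point support property for utility functions, including those with inverse S-shaped derivatives, and transferred it to functions of a single linear form of a random vector. Lam and Mottet [11] applied the Birge–Dulá theorem to tail estimation. Kleer, van Leeuwaarden and Verseveldt [10] obtained two-point reductions for general dispersion measures and ratio objectives, under shape conditions on either side of a threshold. Each of these results needs a special objective.

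In several dimensions, Dulá [4], Dulá and Murthy [5] and Kall [8] studied (1.1) for simplicial and polyhedral recourse functions by means of dominating quadratics. For an arbitrary convex function, general moment theory [9] shows that $N+2$ points suffice. We know of no earlier sharp comparison between $U$ and $U_k$, $2\le k<N+2$, over all convex functions, even for $N=1$.

Our multivariate proof uses a known geometric fact. Jung [7] bounded the radius of a set in terms of its diameter. Henk [6] generalized this inequality, and the generalization also underlies the optimal core-sets for balls (see [1], [3]). Lemma 4.1 is a form of that result, and we include a proof for completeness. The new step is to connect it with (1.1) by stereographic projection.

**3. The moment problem and dominating quadratics.** Throughout, $X$ is either $\mathbb R^N$ or a closed interval with $0$ in its interior. The function $f:X\to\mathbb R$ is convex and continuous, and $v>0$ is such that (1.1) is feasible. Since $f$ has an affine minorant, $Ef(\xi)$ is defined, possibly as $+\infty$. We write $x_+=\max\{x,0\}$.

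**Lemma 3.1.** *If $X=\mathbb R^N$ and $k\ge2$, then $U$ and $U_k$ are nondecreasing. If $c\ge1$ and $U(v)\le U_k(cv)$ for all $v$, then also*

$$U(v)-f(0)\le c\,[U_k(v)-f(0)].\tag{3.1}$$

*Proof:* If $E\xi=0$, the function $t\mapsto Ef(t\xi)$ is convex and, by Jensen's inequality, minimal at $0$. It is therefore nondecreasing for $t\ge0$, which proves the first claim. Next, mix a distribution that is feasible for $v$ with the point mass at $0$, using weights $1/c$ and $1-1/c$. This gives $U(v)-f(0)\le c[U(v/c)-f(0)]$, and $U(v/c)\le U_k(v)$. ■

The next lemma is standard moment duality (see [9]), in a form that includes attainment.

**Lemma 3.2.** *Suppose that either (i) $X=[a,b]$ is compact and $v<-ab$, or (ii) $X=\mathbb R^N$ and $f$ is Lipschitz and not affine. Then there are a quadratic $q(x)=\pi_0+\pi_1\cdot x+\pi_2|x|^2$ with $q\ge f$ on $X$, and a feasible distribution with at most $N+2$ support points, at each of which $q=f$. In case (ii), $\pi_2>0$.*

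*Proof:* Let $\phi(x)=(x,|x|^2-v)$ and, for $\pi=(\pi_1,\pi_2)$, let

$$\Phi(\pi)=\sup_{x\in X}\,[f(x)-\pi\cdot\phi(x)].$$

The origin is interior to the convex hull of $\phi(X)$, and hence to that of a finite subset. Thus $\Phi(\pi)\to\infty$ as $|\pi|\to\infty$. Since $\Phi$ is lower semicontinuous and finite for $\pi_2>0$, it has a minimizer $\pi$. In case (ii) we have $\pi_2>0$, since otherwise the convex function $f(x)-\pi_1\cdot x$ would be bounded above and hence constant. In both cases, therefore, the supremum is attained in a fixed compact set for all parameters near $\pi$.

Let $Z$ be the compact set of maximizers at $\pi$. If $0$ is not in the convex hull of $\phi(Z)$, choose $e$ with $e\cdot\phi>0$ on $Z$. For small $t>0$, a maximizer $x_t$ at $\pi+te$ satisfies

$$\Phi(\pi)\le f(x_t)-\pi\cdot\phi(x_t)-t\,e\cdot\phi(x_t)\le\Phi(\pi)-t\,e\cdot\phi(x_t).$$

A limit point of $x_t$ as $t\downarrow0$ then lies in $Z$ and has $e\cdot\phi\le0$, a contradiction. Carathéodory's theorem now gives a feasible distribution on at most $N+2$ points of $Z$. Take $q=\Phi(\pi)+\pi\cdot\phi$. ■

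The distribution in Lemma 3.2 is optimal, because $Eq(\xi)$ is the same for all feasible $\xi$. Our inequalities are unchanged if we add an affine function to $f$, multiply $f$ by a positive constant, or rescale $x$. When $\pi_2>0$, we may therefore assume that $q(x)=|x|^2$. If $s_i$ are the support points, then

$$h(x):=|x|^2-f(x)\ge0,\qquad h(s_i)=0,\qquad U(v)=v.\tag{3.2}$$

When $X=\mathbb R^N$, a subgradient of $f$ at $s_i$ is also a subgradient of $q$, so it equals $2s_i$. Hence

$$f(x)\ge2s_i\cdot x-|s_i|^2,\quad\text{that is,}\quad h(x)\le|x-s_i|^2.\tag{3.3}$$

Finally, suppose that Lipschitz convex functions $f_n$ increase pointwise to $f$ on $\mathbb R^N$. If $U(v)\le U_k(cv)$ holds for every $f_n$, then it holds for $f$. Indeed, $Ef_n(\xi)\uparrow Ef(\xi)$ for each feasible $\xi$, and $U_k$ for $f_n$ is at most $U_k$ for $f$.

**4. Bounds without separability.** In this section, $X=\mathbb R^N$. For unit vectors $z_1,\dots,z_L$ and a probability vector $w$, define

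$$Q(w)=1-\Big|\sum_iw_iz_i\Big|^2=w^TAw,\qquad A_{ij}=1-z_i\cdot z_j.$$

**Lemma 4.1** (Jung, Henk). *If $0$ is in the convex hull of $z_1,\dots,z_L$ and $2\le k\le L$, then some probability vector $w$ with at most $k$ nonzero entries satisfies*

$$Q(w)\ge\frac{(k-1)L}{k(L-1)}.$$

*Proof:* Let $\mu_j\ge0$ be the maximum of $Q$ over probability vectors with at most $j$ nonzero entries. Then $\mu_L=1$. Let $j\ge3$, and let $w$ attain $\mu_j$. If $w$ has fewer than $j$ nonzero entries, then $\mu_{j-1}=\mu_j$.

Otherwise, the first-order conditions give $(Aw)_i=\mu_j$ whenever $w_i>0$. Delete a positive entry $\epsilon\le1/j$ and renormalize. Since $A$ has zero diagonal,

$$\mu_{j-1}\ge\mu_j\,\frac{1-2\epsilon}{(1-\epsilon)^2}\ge\mu_j\,\frac{j(j-2)}{(j-1)^2}.$$

The outer inequality thus holds in both cases. Applying it for $j=L,\dots,k+1$ gives the result. ■

To apply this lemma, map $\mathbb R^N$ onto the unit sphere of $\mathbb R^{N+1}$, less the pole $(0,1)$, by

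$$z(s)=\frac{(2s,\ |s|^2-1)}{1+|s|^2}.$$

**Lemma 4.2.** *Let $p$ be a distribution on $s_1,\dots,s_L$. Put $m=\sum p_is_i$, $M=\sum p_i|s_i|^2$, $V=M-|m|^2$ and $z_i=z(s_i)$. The formula $w_i=p_i(1+|s_i|^2)/(1+M)$ defines a support-preserving bijection of probability vectors, and*

$$\sum_iw_iz_i=\frac{(2m,\ M-1)}{1+M},\qquad Q(w)=\frac{4V}{(1+M)^2}.\tag{4.1}$$

*Proof:* The inverse map takes $p_i$ proportional to $w_i/(1+|s_i|^2)$. The first identity follows by substitution. The second follows from $(1+M)^2-(M-1)^2-4|m|^2=4V$. ■

**Theorem 4.1.** *Let $2\le k\le N+2$ and $C=C_{N,k}$. For every convex $f:\mathbb R^N\to\mathbb R$ and every $v>0$,*

$$U(v)\le U_k(Cv).$$

*Moreover, there is a maximum of $N+2$ affine functions for which $U(1)>U_k(u)$ whenever $0<u<C$.*

*Proof:* The maxima of supporting affine functions at the first $n$ points of a dense sequence increase to $f$. We may therefore assume that $f$ is Lipschitz. The affine case is trivial. Otherwise, scale so that $v=1$, apply Lemma 3.2, and normalize as in (3.2). If the optimal distribution has $L\le k$ support points, monotonicity of $U_k$ gives the result.

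Suppose that $k<L\le N+2$. The optimal distribution has $m=0$ and $M=1$, so (4.1) places $0$ in the convex hull of the $z(s_i)$. Lemma 4.1 supplies a vector $w$ with at most $k$ nonzero entries and $Q(w)\ge1/C$. Let $p,m,M,V$ correspond to this $w$, and note that $V>0$. Define

$$\eta=\tau(s_i-m)\ \text{ with probability }p_i,\qquad\tau=\frac{1+M}{2V}.$$

Then $\eta$ takes at most $k$ values, $E\eta=0$, and $E|\eta|^2=\tau^2V=1/Q(w)\le C$. By (3.3),

$$Ef(\eta)\ge\sum_ip_i\big[2\tau s_i\cdot(s_i-m)-|s_i|^2\big]=2\tau V-M=1=U(1).$$

Monotonicity gives $U_k(C)\ge U(1)$.

For the second claim, inscribe a regular simplex in the unit sphere of $\mathbb R^{N+1}$ with no vertex at the pole. Write its $N+2$ vertices as $z_i=z(s_i)$, and put

$$f(x)=\max_i\,(2s_i\cdot x-|s_i|^2).$$

Then $f(x)\le|x|^2$, with equality at each $s_i$. By (4.1), uniform weights $w$ correspond to a distribution on the $s_i$ with $m=0$ and $M=1$. Hence $U(1)=1$. Since $z_i\cdot z_j=-1/(N+1)$ for $i\ne j$, every $w$ with at most $k$ nonzero entries satisfies

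$$Q(w)=\frac{N+2}{N+1}\Big(1-\sum_iw_i^2\Big)\le\frac1C.$$

Now let $\eta$ take at most $k$ values, with $E\eta=0$ and $E|\eta|^2=u<C$. For each value, choose an $s_i$ that attains the maximum defining $f$. This gives a random vector $S$ with at most $k$ values. Let $m,M,V$ be its moments as in Lemma 4.2. The Cauchy–Schwarz inequality and (4.1) give

$$Ef(\eta)=2E[(S-m)\cdot\eta]-M\le2\sqrt{Vu}-M\le\sqrt{u/C}\,(1+M)-M\le\sqrt{u/C}.$$

Thus $U_k(u)<1$. ■

For $k=2$, the theorem reduces to Scarf's bound applied to pairs of affine pieces. In a linear recourse problem, these pieces come from the dual solutions.

**Corollary 4.1.** *Let $f(x)=\sup_{i\in I}(a_i\cdot x+b_i)$ be finite on $\mathbb R^N$. If $E\xi=0$ and $E|\xi|^2=v$, then*

$$Ef(\xi)\le\frac12\sup_{i,j\in I}\left[b_i+b_j+\sqrt{(b_i-b_j)^2+\tfrac{2(N+1)}{N+2}\,v\,|a_i-a_j|^2}\,\right].$$

*Proof:* Let $\ell_i(x)=a_i\cdot x+b_i$. For a two-point $\eta$, we have $Ef(\eta)=\sup_{i,j}E\max\{\ell_i(\eta),\ell_j(\eta)\}$. If $E\eta=0$ and $E|\eta|^2=u$, the Cauchy–Schwarz inequality gives

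$$E|\ell_i(\eta)-\ell_j(\eta)|\le r_{ij}:=\sqrt{(b_i-b_j)^2+u|a_i-a_j|^2}.$$

Equality is automatic if $a_i=a_j$. Otherwise it holds for the centered $\eta$ parallel to $a_i-a_j$ on which $\ell_i-\ell_j=\pm r_{ij}$, and this $\eta$ has $E|\eta|^2=u$. Therefore

$$U_2(u)=\tfrac12\sup_{i,j}\,(b_i+b_j+r_{ij}),\tag{4.2}$$

and Theorem 4.1 applies. ■

The variances of the individual components can also be used. For $\mathbf v\in\mathbb R^N_+$, let $W(\mathbf v)$ be the supremum of $Ef(\xi)$ subject to $E\xi=0$ and $E\xi_i^2\le v_i$ for all $i$. For positive weights $\omega_i$, let $B(\omega)$ be the supremum of $Ef(\eta)$ over centered two-point $\eta$ with $\sum\omega_iE\eta_i^2=C_{N,2}\sum\omega_iv_i$.

**Corollary 4.2.** *If $f:\mathbb R^N\to\mathbb R$ is convex and all $v_i>0$, then*

$$W(\mathbf v)\le\inf_{\omega>0}B(\omega)\le W(C_{N,2}\mathbf v).$$

*Proof:* The first inequality follows from Theorem 4.1 and monotonicity in the coordinates $\sqrt{\omega_i}\,x_i$. For the second, put $C=C_{N,2}$ and assume $W(C\mathbf v)<\infty$. The function $W$ is nondecreasing and at least $f(0)$, and mixing distributions shows that it is concave. It is therefore finite and has a supergradient $g\ge0$ at the interior point $C\mathbf v$.

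Take $\omega_i=g_i+\epsilon$. If $\eta$ is admissible for $B(\omega)$ and has variance vector $\mathbf u$, then

$$Ef(\eta)\le W(\mathbf u)\le W(C\mathbf v)+g\cdot(\mathbf u-C\mathbf v)\le W(C\mathbf v)+\epsilon C\sum_iv_i.$$

Let $\epsilon\downarrow0$. ■

This bound thus loses less than a doubling of the variances, in every dimension. By comparison, the separable majorant $N^{-1}\sum_if(Nx_ie_i)$ of [2, Theorem 4.1] gives $W(N\mathbf v)$ when $f(x)=|x|^2$.

**5. Two-point bounds in one dimension.** We first define the classes $\mathcal K_\rho$ without derivatives. For $\lambda>0$, call an interior point of $X$ a *$\lambda$-point* of $f$ if $f(x)-\lambda x^2$ is concave on no neighborhood of it. Concavity is a local property, so $f(x)-\lambda x^2$ is concave on any interval whose interior contains no $\lambda$-point.

We write $f\in\mathcal K_\rho$ if, for every $\lambda>0$, the function $f(x)-\rho\lambda x^2$ is convex between any two $\lambda$-points. For $f\in C^2$, the $\lambda$-points are the interior points of $X$ in the closure of $\{f''>2\lambda\}$, so this condition is (1.2).

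Every continuous convex function is in $\mathcal K_0$. Each class is preserved by restriction to a subinterval, by reflection, and by the normalizations of Section 3. We put $\kappa=\sqrt{1-\rho}$.

**Lemma 5.1.** *Let $X$ have endpoints $a$ and $b$, possibly infinite. If $f'$ is convex on $(a,c)$ and concave on $(c,b)$, then $f\in\mathcal K_1$.*

*Proof:* The measure $f''$ consists of a nonnegative mass at $c$ and a density $\psi$ that is nondecreasing on $(a,c)$ and nonincreasing on $(c,b)$. Let $x<y<z$, where $x$ and $z$ are $\lambda$-points. If $y<c$, then $\psi(y)>2\lambda$, since otherwise $\psi\le2\lambda$ near $x$. If $y>c$, the same conclusion follows from $z$. Hence $f''\ge2\lambda$ on $(x,z)$. ■

The next lemma limits how fast $f$ can fall away from a quadratic that touches it three times.

**Lemma 5.2.** *Let $f\in\mathcal K_\rho$. Suppose that $h(x)=x^2-f(x)$ is nonnegative and vanishes at $s_1<s_2<s_3$. If $y\in[s_1,s_3]$ and $x$ lies in the closed interval between $s_2$ and $y$, then*

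$$\sqrt{h(y)}\le\sqrt{h(x)}+\kappa|y-x|.\tag{5.1}$$

*In particular, $h(y)\le\kappa^2(y-s_2)^2$ on $[s_1,s_3]$.*

*Proof:* Fix $0<\lambda<1$ and put $\theta=1-\rho\lambda>0$. Each of $(s_1,s_2)$ and $(s_2,s_3)$ contains a $\lambda$-point, since otherwise $h$ would be strictly convex, and hence negative, there. Let $l<s_2<r$ be the infimum and supremum of the $\lambda$-points in $(s_1,s_3)$.

By the definition of $\mathcal K_\rho$, the function $h(t)-\theta t^2$ is concave on $[l,r]$. On $[r,s_3]$, the function $h$ is convex and nonnegative and vanishes at $s_3$, so it is nonincreasing. By this monotonicity and by symmetry, it suffices to consider $s_2\le x<y\le r$.

Let $w=\sqrt{h(x)/\theta}$ and $g(t)=h(t)-\theta(t-x+w)^2$. Then $g$ is concave on $[l,r]$ and $g(x)=0$. We show that $g(y)\le0$.

If $w=0$, take a supergradient $\gamma$ of $g$ at the interior point $x$. Then $0\le h(t)\le\gamma(t-x)+\theta(t-x)^2$ on $[l,r]$. This forces $\gamma=0$, and so $g\le0$ there. Applied at $s_2$, this case also shows that $w\le x-s_2$ in general.

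If $w>0$, it follows that $x-w\in[s_2,x)$ and $g(x-w)\ge0=g(x)$. Concavity again gives $g(y)\le0$.

We have proved (5.1) with $\sqrt\theta$ in place of $\kappa$. Let $\lambda\uparrow1$. ■

Two elementary formulas are needed. First, suppose that a feasible distribution has exactly three support points, $s_1<s_2<s_3$. Evaluating $E(\xi-s_i)(\xi-s_j)=v+s_is_j$ gives

$$v+s_1s_2>0,\qquad v+s_2s_3>0,\qquad v+s_1s_3<0.\tag{5.2}$$

Second, a centered two-point distribution of variance $1$ has support $\{-1/t,t\}$, $t>0$, with mass $1/(1+t^2)$ at $t$. Under (3.2), it gives $f$ the expectation $1-D(t)$, where

$$D(t)=\frac{h(t)+t^2h(-1/t)}{1+t^2}.$$

**Theorem 5.1.** *If $X$ is a closed interval and $f\in\mathcal K_\rho$, then for every feasible $v>0$,*

$$U(v)-f(0)\le(2-\rho)\,[U_2(v)-f(0)].\tag{5.3}$$

*For each $\rho\in[0,1]$, no smaller constant is valid for all compact intervals and all $f\in\mathcal K_\rho$.*

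*Proof:* The mean of an integrable random vector lies in the convex hull of its range (Richter [13]). Apply this to $(\xi,\xi^2,\min\{f(\xi),n\})$ and let $n\to\infty$. It follows that $U(v)$ is the supremum over finitely supported distributions. We may therefore take $X=[a,b]$ compact, and we scale so that $v=1$.

If $ab=-1$, then $E(\xi-a)(b-\xi)=0$, so only a two-point distribution is feasible. Otherwise Lemma 3.2 applies, and we may assume that its distribution has three support points, $s_1<s_2<s_3$. If $\pi_2\le0$, then $q-f$ is concave and nonnegative with an interior zero. In that case $f=q$ and $U=U_2$. We may thus assume (3.2) and, after a reflection, $s_2\ge0$.

Put $\alpha=-s_1$ and $\beta=1/s_3$. By (5.2), $0<\beta<\alpha$ and $\alpha s_2<1$. Both $\{-\alpha,1/\alpha\}$ and $\{-\beta,1/\beta\}$ lie in $[s_1,s_3]$. By Lemma 5.2, we can write $h(0)=\kappa^2w^2$ with $0\le w\le s_2$. Then $0<1-\alpha s_2\le1-\beta w\le1$. Using (5.1) first with $x=s_2$ and then with $x=0$, we obtain

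$$D(1/\alpha)\le\kappa^2\frac{(1-\alpha s_2)^2}{1+\alpha^2}\le\kappa^2\frac{(1-\beta w)^2}{1+\beta^2},\qquad D(1/\beta)\le\kappa^2\frac{(w+\beta)^2}{1+\beta^2}.$$

Let $\Delta=U(1)-U_2(1)$, which is at most each of these values of $D$. The first bound gives $\Delta\le\kappa^2$. Their sum gives $2\Delta\le\kappa^2(1+w^2)=\kappa^2+h(0)$. With $G=U(1)-f(0)=1+h(0)$, we conclude that

$$(1+\kappa^2)\Delta=(1-\kappa^2)\Delta+2\kappa^2\Delta\le(1-\kappa^2)\kappa^2+\kappa^2(\kappa^2+h(0))=\kappa^2G.$$

Equivalently, $G\le(1+\kappa^2)(G-\Delta)$, which is (5.3).

For sharpness, take $b>R>1$, $X=[-1/R,b]$, $v=1$, and

$$g(x)=R(-x)_++(x-R)_+^2,\qquad f(x)=\rho x^2+(1-\rho)g(x).$$

For $\lambda\le1$, the function $f(x)-\rho\lambda x^2$ is convex on $X$. For $\lambda>1$, only $0$ can be a $\lambda$-point. Hence $f\in\mathcal K_\rho$, and $f(0)=0$.

A feasible two-point distribution has $t\ge R$, so

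$$Eg=\frac{Rt+(t-R)^2}{1+t^2}\le\frac{t^2}{1+t^2}<1.$$

Thus $U_2(1)\le1$. The feasible distribution on $\{-1/R,1,b\}$, however, has

$$Eg=\frac{1+b}{(1+1/R)(b+1/R)}+\frac{(1-1/R)(b-R)^2}{(b+1/R)(b-1)}.$$

This tends to $2$ as first $b\to\infty$ and then $R\to\infty$. Hence $Ef$ tends to $\rho+2(1-\rho)=2-\rho$. ■

By Lemma 5.1, the case $\rho=1$ contains the Birge–Dulá theorem. On a compact interval, the parameter $t$ ranges over a compact set, so a two-point optimum exists. On an unbounded interval, only equality of the suprema can be asserted, as $f(x)=x_+^2$ on $\mathbb R$ shows.

On a compact interval, an enlarged variance may be infeasible. On the whole line it is always feasible, and a better constant is available.

**Theorem 5.2.** *If $X=\mathbb R$ and $f\in\mathcal K_\rho$, then for every $v>0$,*

$$U(v)\le U_2(c_\rho v),\qquad c_\rho=\frac{(1+\kappa)^2}{1+2\kappa}.$$

*For each $\rho\in[0,1]$, no smaller constant is valid for all $f\in\mathcal K_\rho$ and all $v>0$.*

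*Proof:* Let $f_n$ agree with $f$ on $[-n,n]$ and continue affinely with the slopes $f'_+(-n)$ and $f'_-(n)$. Then $f_n\uparrow f$, and $f-f_n$ is convex. Every $\lambda$-point of $f_n$ is therefore a $\lambda$-point of $f$, and it lies in $[-n,n]$. Hence $f_n\in\mathcal K_\rho$. We may thus assume that $f$ is Lipschitz and not affine.

Put $d=\kappa/(1+\kappa)$, so that

$$c_\rho=\frac1{1-d^2},\qquad\kappa(1-d)=d,\qquad\kappa-d=\kappa d.$$

Scale so that $v=1-d^2$, apply Lemma 3.2, and normalize as in (3.2). We must show that $U_2(1)\ge1-d^2$. This follows from monotonicity if the optimal distribution has two support points. Suppose that it has three, and put $\alpha=-s_1$.

*Case 1: $\alpha s_3\le1$.* The centered distribution on $\{s_1,s_3\}$ has variance $\alpha s_3$. It gives $Ef=\alpha s_3$, which exceeds $v$ by (5.2). Monotonicity again gives the result.

In the remaining cases, we find a value of $D$ that is at most $d^2$.

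*Case 2: $\alpha s_3>1\ge(\alpha-d)_+(s_3-d)_+$.* Choose $\epsilon\in[0,d]$ with $(\alpha-\epsilon)_+(s_3-\epsilon)_+=1$. For $t=s_3-\epsilon$, we have $-1/t=s_1+\epsilon$. By (3.3), $D(t)\le\epsilon^2\le d^2$.

*Case 3: $(\alpha-d)_+(s_3-d)_+>1$.* The function

$$\sigma(t)=(1-d)\frac{t-1}{t+1}$$

is increasing for $t>0$ and satisfies $\sigma(1/t)=-\sigma(t)$. Hence $\sigma(s_3-d)+\sigma(\alpha-d)>0$, so either $s_2\le\sigma(s_3-d)$ or $-s_2\le\sigma(\alpha-d)$. Reflection exchanges these alternatives, and we assume the first. Put

$$t=s_3-d>0,\qquad y=t+\kappa=s_3+\kappa d.$$

Suppose first that $1+s_2y<0$. Since $1+s_2s_3>0$, the point $y'=-1/s_2$ lies in $(s_3,y)$. Then $h(-1/y')=0$, and (3.3) gives $D(y')\le\kappa^2d^2\le d^2$.

Suppose instead that $1+s_2y\ge0$. Since $y\ge s_3>1/\alpha$, we have $-1/y\in[s_1,s_2]$. Let

$$P=t^2+2\kappa t+1=1+y^2-\kappa^2,$$

and note that $P\le(t+1)^2$. By Lemma 5.2,

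$$y\sqrt{h(-1/y)}\le\kappa(1+s_2y)\le\kappa(1+\sigma(t)y)=d\left[1+\kappa+\frac{(t-1)(t+\kappa)}{t+1}\right]=\frac{dP}{t+1}\le d\sqrt P.$$

Also, $h(y)\le\kappa^2d^2$ by (3.3). Therefore $D(y)\le d^2(\kappa^2+P)/(1+y^2)=d^2$. This proves the inequality.

For $\rho=1$, sharpness follows from $f(x)=x^2$. For $\rho<1$, take

$$f(x)=\begin{cases}0&\text{if }x\le0,\\1+x^2-(1-\kappa x)_+^2&\text{if }x\ge0.\end{cases}$$

This function has a convex kink at $0$. Its second derivative is $2\rho$ on $(0,1/\kappa)$ and $2$ on $(1/\kappa,\infty)$. All of its $\lambda$-points are nonnegative, and for $\lambda>1$ the only one is $0$. Hence $f\in\mathcal K_\rho$. Moreover,

$$U_2(1)=\sup_{t>0}\frac{f(t)}{1+t^2}=1.$$

Let $v>1-d^2$. For large $b$, there is a feasible distribution on $\{-d,1-d,b\}$. Its masses at $1-d$ and $b$ are

$$\frac{db-v}{b-1+d}\qquad\text{and}\qquad\frac{v-d(1-d)}{(b+d)(b-1+d)}.$$

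Since $f(1-d)=1$, letting $b\to\infty$ gives

$$U(v)\ge d+v-d(1-d)=v+d^2>1=U_2(1).$$

Any positive constant $c<c_\rho$ therefore fails at $v=1/c$. ■

By Lemma 3.1, Theorems 4.1 and 5.2 also give (3.1) with $c=C_{N,k}$ and $c=c_\rho$, respectively. We do not claim that (3.1) is sharp in all of these cases. It is sharp for $k=2$ and arbitrary convex functions on $\mathbb R$, as the following example shows.

Consider a recourse problem in which deviations up to $3/4$ are free:

$$f(x)=\min\{y:\ y\ge0,\ y\ge x-\tfrac34,\ y\ge-x-\tfrac34\}=(|x|-\tfrac34)_+.$$

This function has two kinks, so the theorem of [2] does not apply. The quadratic $x^2/3$ dominates $f$ and touches it at $0$ and $\pm3/2$. Hence $U(v)=v/3$ for $v\le9/4$. By (4.2),

$$U_2(v)=\max\left\{\sqrt v-\tfrac34,\ \tfrac12\Big(\sqrt{v+\tfrac9{16}}-\tfrac34\Big)\right\}.$$

Table 1 compares the bounds. The uncorrected two-point value is too small in every row. The two corrected bounds are exact at $v=3/4$ and $v=1$, respectively.

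**Table 1.** Bounds for $(|x|-3/4)_+$.

| $v$ | $U_2(v)$ | $U(v)$ | $U_2(4v/3)$ | $\frac43U_2(v)$ |
|---|---|---|---|---|
| 1/4 | 0.076 | 0.083 | 0.098 | 0.101 |
| 3/4 | 0.198 | 0.250 | 0.250 | 0.264 |
| 1 | 0.250 | 0.333 | 0.405 | 0.333 |

**6. Conclusions.** The Birge–Dulá theorem is the endpoint of a family of sharp inequalities that covers every continuous convex function on a closed interval. Two-point distributions always account for at least half of the excess of the best bound over the Jensen bound, and for at least three quarters of it on the whole line. For finite convex functions on $\mathbb R^N$, they give an upper bound without separability once the total variance is enlarged by a factor below two. These bounds require the global two-point supremum, which is in general a nonconvex problem. When the affine pieces of the recourse function are known, (4.2) gives it explicitly.

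### REFERENCES

1. M. Bădoiu and K. L. Clarkson, Optimal Core-Sets for Balls, *Computational Geometry* 40 (2008) 14–22.
2. J. R. Birge and J. H. Dulá, Bounding Separable Recourse Functions with Limited Distribution Information, *Annals of Operations Research* 30 (1991) 277–298.
3. R. Brandenberg and S. König, No Dimension-Independent Core-Sets for Containment under Homothetics, *Discrete & Computational Geometry* 49 (2013) 3–21.
4. J. H. Dulá, An Upper Bound on the Expectation of Simplicial Functions of Multivariate Random Variables, *Mathematical Programming* 55 (1992) 69–80.
5. J. H. Dulá and R. V. Murthy, A Tchebysheff-Type Bound on the Expectation of Sublinear Polyhedral Functions, *Operations Research* 40 (1992) 914–922.
6. M. Henk, A Generalization of Jung's Theorem, *Geometriae Dedicata* 42 (1992) 235–240.
7. H. Jung, Ueber die kleinste Kugel, die eine räumliche Figur einschliesst, *J. Reine Angew. Math.* 123 (1901) 241–257.
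8. P. Kall, An Upper Bound for SLP Using First and Total Second Moments, *Annals of Operations Research* 30 (1991) 267–276.
9. J. H. B. Kemperman, The General Moment Problem, a Geometric Approach, *Annals of Mathematical Statistics* 39 (1968) 93–122.
10. P. Kleer, J. S. H. van Leeuwaarden and B. Verseveldt, Distribution-Free Expectation Operators for Robust Pricing and Stocking with Heavy-Tailed Demand, arXiv:2409.17962, 2024.
11. H. Lam and C. Mottet, Tail Analysis without Parametric Models: A Worst-Case Perspective, *Operations Research* 65 (2017) 1696–1711.
12. I. Popescu, Robust Mean-Covariance Solutions for Stochastic Optimization, *Operations Research* 55 (2007) 98–112.
13. H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, *Blätter der Deutschen Gesellschaft für Versicherungsmathematik* 3 (1957) 147–162.
14. H. Scarf, A Min-Max Solution of an Inventory Problem, in: *Studies in the Mathematical Theory of Inventory and Production*, K. J. Arrow, S. Karlin and H. Scarf, eds., Stanford University Press, 1958, pp. 201–209.
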